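# REFINED RAYLEIGH–RITZ WITH A FIXED TARGET DISC FOR THE POLYNOMIAL EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual bound of Hochstenbach and Sleijpen for refined Ritz vectors contains the distance from the target to the eigenvalue, so it does not tend to zero for a fixed target. We remove this term by performing the refined extraction on sequences of vectors from the search space. The resulting method is deterministic and solves only small dense problems. Suppose that no eigenvalue lies on a given circle around the target, and let $\kappa$ be the condition number of the polynomial on this circle. If the search space approximates the span of the enclosed Jordan chains up to $\varepsilon\le 1/(2\kappa)$, the method approximates the corresponding invariant pair with error $\mathcal O(\kappa\varepsilon)$, for any Jordan structure and without assumptions on a projected problem. The leading constants are $(\kappa-\kappa^{-1})/2$ for the scaled eigenvalue matrix and $(\kappa+\kappa^{-1})/2$ for the vectors. When the circle encloses one simple eigenvalue, both are minimax optimal as $\varepsilon\to0$ among deterministic or randomized extractions that use only the action of the coefficients on the search space. We also prove linear convergence for a simple eigenpair when the other eigenvectors in the disc are not approximated.

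**AMS subject classifications.** 65F15, 65F50, 47B35.

**Key words.** Polynomial eigenvalue problem, refined Rayleigh–Ritz, harmonic Rayleigh–Ritz, subspace extraction, invariant pair, block Toeplitz operator, minimax error.

## 1. Introduction: refined Rayleigh–Ritz for the polynomial eigenvalue problem.

Let $A_0,\dots,A_l$ be complex $n\times n$ matrices, where $l\ge1$ and $A_l$ may be singular or zero, and consider

$$p(\lambda)\,x=(\lambda^lA_l+\cdots+\lambda A_1+A_0)\,x=0,\qquad \|x\|=1. \tag{1.1}$$

Let $\mathcal U$ be a search space of dimension $k$ with orthonormal basis $U$. Given $U$ and the products $A_0U,\dots,A_lU$, we would like to find an approximate eigenpair with an error proportional to $\varepsilon=\sin\angle(\mathcal U,x)$.

The refined extraction, developed by Jia [2] for matrices, selects the unit vector $\widehat u\in\mathcal U$ that minimizes $\|p(\tau)\widehat u\|$ for a target $\tau$. Hochstenbach and Sleijpen [1, Th. 5.1] proved that

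$$\|p(\tau)\widehat u\|\le\frac{\mu_1|\tau-\lambda|+\|p(\tau)\|\,\varepsilon}{\sqrt{1-\varepsilon^2}},\qquad \mu_1=\max_{z\in[\tau,\lambda]}\|p'(z)\|. \tag{1.2}$$

As they point out, the target must therefore converge to $\lambda$. They also introduce two harmonic extractions with a fixed target. One has a residual bound but generally misses exact eigenvectors in $\mathcal U$. The other reproduces them but comes without a residual bound.

Taking a Ritz value for $\tau$ need not give an error of order $\varepsilon$, as we see from a variant of [7, Ex. 2]. Let

$$p(z)=I-2zA,\qquad A=\begin{bmatrix}1&1&0\\0&1&1\\0&-1&-1\end{bmatrix},\qquad U=[\sqrt{1-\varepsilon^2}\,e_1+\varepsilon e_3\ \ \ e_2].$$

Then $\det p(z)=1-2z$, so $(\frac12,e_1)$ is the only finite eigenpair. At $\tau=0$ every unit vector has residual norm 1, and both harmonic extractions coincide with the standard one. The matrix $U^*AU$ has eigenvalues $1\pm\sqrt\varepsilon+\mathcal O(\varepsilon)$, so the Ritz values $\theta$ have errors of order $\sqrt\varepsilon$. Since $\sigma_{\min}(p(\theta))\ge|\det p(\theta)|/\|p(\theta)\|^2$, no vector has a residual of smaller order at these values.

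The convergence theory of Jia and Stewart [3] has been extended to quadratic problems by Huang, Jia, and Lin [4], to holomorphic problems by Jia and Zheng [5], and to invariant pairs by Jia and Liu [6]. These results make assumptions on the projected problem, and their rates depend on its conditioning or Jordan structure. Shao [7, Th. 2] avoids such assumptions with a Gaussian test space. For a simple eigenvalue of a holomorphic problem, he obtains errors $\mathcal O(\varepsilon)$ with probability at least $1-4\alpha$. His constants grow at least like $\sqrt{k/\alpha}$ for the eigenvalue and $k/\sqrt\alpha$ for the eigenvector. Another possibility is to minimize $\sigma_{\min}(p(z)U)$ over $z$, as is done for rectangular pencils in [8], but this problem is nonconvex.

We keep the target fixed, choose a disc around it with no eigenvalue on its boundary, and relax the nonconvex problem to a Hermitian eigenproblem. This gives the following results.

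- If $\mathcal U$ approximates all Jordan chains belonging to the disc sufficiently well, the error is linear in $\varepsilon$, and there is no term $|\tau-\lambda|$. The constants depend only on a condition number on the boundary. Multiple and defective eigenvalues are allowed (Theorem 4.1).
- For a disc with one simple eigenvalue, no extraction from the same data has smaller worst-case leading constants, even with randomization (Theorem 4.4).
- For a simple eigenvalue, a linear rate holds as soon as its own eigenvector is sufficiently well approximated (Theorem 5.1). One least squares correction then gives the leading constants of [7, Th. 2] for polynomials deterministically, with all factors involving $k$ and $\alpha$ removed (Proposition 5.2).

Section 2 rewrites (1.1) as a null space problem, and Section 3 derives the method. Sections 4 and 5 contain the error bounds, and Section 6 concludes. We assume exact arithmetic. Norms are Euclidean norms or the induced operator norms.

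## 2. The polynomial eigenvalue problem on a disc.

Let $D=\{z:|z-\tau|<\rho\}$. We assume throughout that $p$ is nonsingular on $\partial D$ and that $\det p$ has $m\ge1$ zeros in $D$, counted with multiplicity. Define

$$\beta=\max_{z\in\partial D}\|p(z)\|,\qquad \gamma=\min_{z\in\partial D}\sigma_{\min}(p(z)),\qquad \kappa=\beta/\gamma,$$

and rescale the polynomial as

$$q(\zeta)=p(\tau+\rho\zeta)=\sum_{a=0}^l\zeta^aB_a,\qquad B_a=\rho^a p^{(a)}(\tau)/a!.$$

Let $\ell^2$ be the space of square summable sequences $f=(f_0,f_1,\dots)$ of $n$-vectors, and let $S$ be the backward shift, $(Sf)_i=f_{i+1}$. The block Toeplitz operator

$$T=q(S),\qquad (Tf)_i=\sum_{a=0}^lB_af_{i+a},$$

commutes with $S$. For $|\zeta|<1$ and a unit vector $u$, the unit sequence

$$e(\zeta,u)=\sqrt{1-|\zeta|^2}\,(u,\zeta u,\zeta^2u,\dots)$$

satisfies

$$Se(\zeta,u)=\zeta\, e(\zeta,u),\qquad \|Te(\zeta,u)\|=\|p(\tau+\rho\zeta)\,u\|. \tag{2.1}$$

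Thus every eigenpair with eigenvalue in $D$ gives a null vector of the same operator $T$. The following facts are classical, see [9, 10]; we include a proof to exhibit the constants.

**LEMMA 2.1.** *Let $\mathcal K$ be the null space of $T$.*

*(a) We have $\|T\|\le\beta$. If $f_0=\dots=f_{l-1}=0$, then $\|Tf\|\ge\gamma\|f\|$.*

*(b) For every $f\in\ell^2$, we have $\gamma\operatorname{dist}(f,\mathcal K)\le\|Tf\|\le\beta\operatorname{dist}(f,\mathcal K)$.*

*(c) The space $\mathcal K$ has dimension $m$ and is invariant under $S$. The restriction $S|_{\mathcal K}$ has the eigenvalues and the Jordan structure of $q$ in the unit disc.*

*Proof.* Identify $f$ with the function $\sum_if_i\zeta^{-i}$ on the unit circle. Then $T$ multiplies by $q(\zeta)$ and discards the positive powers of $\zeta$. Nothing is discarded if $f_0=\dots=f_{l-1}=0$. Parseval's identity gives (a), and hence the upper bound in (b).

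The adjoint $T^*$ multiplies by $q(\zeta)^*$ without truncation, so $\|T^*g\|\ge\gamma\|g\|$. Its range is therefore closed and equals $\mathcal K^\perp$. For $f=T^*g$ we have $\|f\|^2=\langle Tf,g\rangle\le\|Tf\|\,\|f\|/\gamma$, which completes (b).

For (c), put $\phi_i=(f_i,\dots,f_{i+l-1})$. Then $Tf=0$ reads $\mathcal B\phi_{i+1}=\mathcal A\phi_i$, where $\zeta\mathcal B-\mathcal A$ is the companion pencil of $q$. This pencil is regular and has the same finite Jordan structure as $q$. In Weierstrass coordinates the recurrence splits into $\phi'_{i+1}=J_0\phi'_i$ and $N_0\phi''_{i+1}=\phi''_i$, with $J_0$ the finite Jordan matrix and $N_0$ nilpotent. The second recurrence forces all $\phi''_i$ to vanish. A solution of the first is square summable precisely when $\phi'_0$ lies in the spectral subspace of $J_0$ for the open unit disc. □

Choose an isometry $K:\mathbb C^m\to\ell^2$ with range $\mathcal K$. Let $\Lambda=K^*SK$, and let $X$ be the first $n\times m$ block of $K$. Then

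$$Kc=(X\Lambda^ic)_{i\ge0},\qquad SK=K\Lambda,\qquad \sum_{a=0}^lA_aX(\tau I+\rho\Lambda)^a=\sum_{a=0}^lB_aX\Lambda^a=0.$$

So $(X,\tau I+\rho\Lambda)$ is an *invariant pair* [11] that represents all eigenvalues in $D$. The range $\mathcal X$ of $X$ is the span of their Jordan chains [9]. The columns of $X$ may be linearly dependent.

## 3. Lifted refined Rayleigh–Ritz.

Let $\mathcal L\subset\ell^2$ consist of the sequences with all entries in $\mathcal U$. The orthogonal projection $P$ onto $\mathcal L$ applies $UU^*$ to each entry, and so commutes with $S$.

By (2.1), the refined extraction minimizes $\|Tf\|$ over the sequences $e(0,u)\in\mathcal L$. The nonconvex problem from Section 1, restricted to $D$, minimizes it over all $e(\zeta,u)\in\mathcal L$. Dropping the requirement that $f$ be geometric leaves a singular value problem on $\mathcal L$. We first replace $\mathcal L$ by a suitable subspace of dimension $kl$.

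### 3.1. A harmonic search space.

Define

$$\mathcal Z=\{g\in\mathcal L: g_0=\dots=g_{l-1}=0\},\qquad \widetilde q(\zeta)=\sum_{a,b=0}^l\zeta^{\,l-a+b}\,(B_aU)^*(B_bU).$$

For $f=(Uc_i)_{i\ge0}\in\mathcal L$, the following conditions are equivalent:

(i) $f$ minimizes $\|Tf\|$ among the sequences in $\mathcal L$ with the same first $l$ entries,

(ii) $Tf\perp T\mathcal Z$,

(iii) $U^*(T^*Tf)_i=0$ for all $i\ge l$,

(iv) $\widetilde q(S)\,c=0$.

Indeed, (ii) and (iii) are the normal equations for (i), and $U^*(T^*Tf)_{i+l}=(\widetilde q(S)c)_i$. We denote the space of these sequences by $\mathcal W$.

Condition (i) is a linear quadratic control problem, and the passage to (iv) is standard in that field [12]. For $\zeta\ne0$, the equation $\widetilde q(\zeta)c=0$ says that

$$p(\tau+\rho\zeta)\,Uc\perp p(\tau+\rho/\bar\zeta)\,\mathcal U.$$

This is the harmonic condition [1, (4.6)], with the target replaced by the mirror image of the approximate eigenvalue in $\partial D$. Reflection in the real axis similarly gives the second order spectrum of a self-adjoint operator [13].

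**LEMMA 3.1.** *The space $\mathcal W$ has dimension $kl$ and is invariant under $S$. Every $f\in\mathcal L$ has a unique decomposition $f=w+g$ with $w\in\mathcal W$ and $g\in\mathcal Z$, and*

$$\|Tf\|^2=\|Tw\|^2+\|Tg\|^2\ge\|Tw\|^2+\gamma^2\|g\|^2. \tag{3.1}$$

*Proof.* By Lemma 2.1(a), $T$ is bounded below by $\gamma$ on $\mathcal Z$, so $T\mathcal Z$ is closed. Hence there is exactly one $g\in\mathcal Z$ for which $Tg$ is the orthogonal projection of $Tf$ onto $T\mathcal Z$. This gives the decomposition and (3.1). The dimension of $\mathcal W$ is the codimension $kl$ of $\mathcal Z$ in $\mathcal L$.

For $g\in\mathcal Z$ we have $S^*g\in\mathcal Z$. We also have $TS^*g=S^*Tg$, since the two sides can differ only in the first entry, where $(TS^*g)_0=\sum_{a\ge1}B_ag_{a-1}=0$. So for $w\in\mathcal W$,

$$\langle TSw,Tg\rangle=\langle Tw,S^*Tg\rangle=\langle Tw,TS^*g\rangle=0,$$

that is, $Sw\in\mathcal W$. □

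### 3.2. The extraction.

Let $s_1\le\dots\le s_{kl}$ be the singular values of $T|_{\mathcal W}$. For convenience we also set $s_0=0$ and $s_{kl+1}=\|p(\tau+\rho)U\|$; the latter need not exceed $s_{kl}$.

For an *order* $1\le j\le kl$, let the columns of $F:\mathbb C^j\to\mathcal W$ be orthonormal right singular vectors for $s_1,\dots,s_j$, and let $\mathcal F$ be their span. The spaces

$$T\mathcal F,\qquad T(\mathcal W\cap\mathcal F^\perp),\qquad T\mathcal Z \tag{3.2}$$

are mutually orthogonal. The *lifted refined pair* $(\widehat X,M)$ of order $j$ consists of the first block $\widehat X$ of $F$ and the matrix

$$M=F^*SF.$$

The idea of reading eigenvalues from the approximate shift invariance of a singular subspace is familiar from ESPRIT [14] and from contour integral methods [15].

An eigenpair $(\widehat\nu,b)$ of $M$ with $\|b\|=1$ gives a *lifted refined eigenpair* $(\theta,u)$. Here $\theta=\tau+\rho\widehat\nu$, and $u\in\mathcal U$ is a unit eigenvector for the largest eigenvalue of $\sum_if_if_i^*$, where $f=Fb$.

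The order may be prescribed, or chosen from a parameter $0<\eta<1$ by the rule

$$j=\max\{\,i: 0\le i\le kl,\ s_i\le\eta\,s_{i+1}\}, \tag{3.3}$$

where $j=0$ means that nothing is extracted. The next result shows that the method has a residual bound and also reproduces exact eigenpairs.

**PROPOSITION 3.2.** *For every search space the following hold.*

*(a) All $s_i$ are at most $\beta$, and $s_i\ge\gamma$ for $\min(m,kl)<i\le kl+1$.*

*(b) If $s_{j+1}>0$, then $\|SF-FM\|\le s_j/s_{j+1}$ and*

$$\Big\|\sum_{a=0}^lA_a\widehat X(\tau I+\rho M)^a\Big\|\le s_j+\frac{s_j}{s_{j+1}}\sum_{a=1}^la\,\|B_a\|.$$

*(c) If $s_{j+1}>0$, then every eigenpair $(\lambda,x)$ with $\lambda\in D$ and $x\in\mathcal U$ is a lifted refined eigenpair of order $j$.*

*Proof.* Every subspace of dimension greater than $m$ contains a nonzero vector orthogonal to $\mathcal K$. So (a) follows from Lemma 2.1, the Courant–Fischer theorem, and $\gamma\le s_{kl+1}\le\beta$.

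By Lemma 3.1, $E=SF-FM=(I-FF^*)SF$ maps into $\mathcal W\cap\mathcal F^\perp$. It vanishes if $j=kl$. Otherwise (3.2) gives

$$s_{j+1}\|Ec\|\le\|TEc\|\le\|TSFc\|=\|STFc\|\le s_j\|c\|.$$

Since $S$ and $M$ are contractions, $\|S^aF-FM^a\|\le a\|E\|$. The residual in (b) equals $\sum_aB_a\widehat XM^a$. It therefore differs from the first block of $TF$ by at most $\|E\|\sum_aa\|B_a\|$, and $\|TF\|=s_j$.

For (c), let $\nu=(\lambda-\tau)/\rho$. The sequence $e(\nu,x)$ is a null vector of $T$ in $\mathcal L$. It lies in $\mathcal W$ by (ii), and in $\mathcal F$ because $s_{j+1}>0$. Now apply (2.1). □

No infinite sequences are needed in the computation. On the unit circle, $\zeta^{-l}\widetilde q(\zeta)=U^*q(\zeta)^*q(\zeta)U$ is positive definite, so Lemma 2.1(c) applies to $\widetilde q$. In view of (iv) and Lemma 3.1, $\widetilde q$ has exactly $kl$ eigenvalues in the unit disc, whatever the search space. If $(V,J)$ is the corresponding invariant pair, then $\Phi c=(UVJ^ic)_{i\ge0}$ is a bijection from $\mathbb C^{kl}$ to $\mathcal W$, with $S\Phi=\Phi J$. The Gram matrices $G=\Phi^*\Phi$ and $H=(T\Phi)^*T\Phi$ solve Stein equations. This leads to Algorithm 1, in which $F=\Phi Y$.

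**Algorithm 1** Lifted refined Rayleigh–Ritz

**Input:** $U$, $A_0U,\dots,A_lU$, a target $\tau$, a radius $\rho$, and an order $j$ or a parameter $\eta$

**Output:** The pair $(\widehat X,M)$ and the eigenpairs $(\theta,u)$

1. Form $B_0U,\dots,B_lU$ and $\widetilde q$.
2. Compute the invariant pair $(V,J)$ of $\widetilde q$ for the unit disc, for instance from an ordered generalized Schur form of its companion pencil.
3. With $R=\sum_aB_aUVJ^a$, solve $G-J^*GJ=V^*V$ and $H-J^*HJ=R^*R$.
4. Solve $Hc=s^2Gc$. Collect $G$-orthonormal eigenvectors for the $j$ smallest eigenvalues in $Y$.
5. Set $\widehat X=UVY$ and $M=Y^*GJY$.
6. For each wanted eigenpair $(\widehat\nu,b)$ of $M$, solve $N-JNJ^*=Ybb^*Y^*$. Set $\theta=\tau+\rho\widehat\nu$ and $u=Uc$, where $c$ is a dominant unit eigenvector of $VNV^*$.

The work with vectors of length $n$ is $\mathcal O(nk^2l^2)$. The remaining steps are dense problems of order at most $2kl$.

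## 4. Convergence for all eigenvalues in the disc.

In this section, $\varepsilon$ is the largest value of $\sin\angle(\mathcal U,x)$ over the nonzero $x\in\mathcal X$. For $m=1$ this is the quantity in (1.2). All entries of a sequence in $\mathcal K$ belong to $\mathcal X$, so

$$\|(I-P)K\|\le\varepsilon. \tag{4.1}$$

We will use the functions

$$h(t)=\tfrac12(t-t^{-1}),\qquad d(t)=\tfrac12(t+t^{-1}),\qquad t\ge1,$$

which are increasing and satisfy $d^2-h^2=1$.

### 4.1. Error bounds.

The following theorem is our main result.

**THEOREM 4.1.** *Suppose that $p$ is nonsingular on $\partial D$, that it has $m\ge1$ eigenvalues in $D$, and that $\kappa\varepsilon\le\frac12$. Put*

$$\sigma=\frac{\kappa\varepsilon}{\sqrt{1-\kappa^2\varepsilon^2}},\qquad \widehat\kappa=\frac{\kappa}{1-\sigma}.$$

*Then $m\le kl$ and*

$$s_m\le\frac{\beta\,\varepsilon}{\sqrt{1-\kappa^2\varepsilon^2}},\qquad s_{m+1}\ge\gamma. \tag{4.2}$$

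*For the lifted refined pair of order $m$, the matrix $C=F^*K$ has its singular values in $[\sqrt{1-\sigma^2},1]$, and*

$$\|MC-C\Lambda\|\le h(\widehat\kappa)\,\varepsilon,\qquad \|\widehat XC-X\|\le\|FC-K\|\le d(\widehat\kappa)\,\varepsilon. \tag{4.3}$$

*Proof.* *Step 1: the singular values.* Let $0\ne e\in\mathcal K$. By (4.1), $Pe\ne0$ and $\sin\angle(Pe,e)\le\varepsilon$, so Lemma 2.1(b) gives $\|TPe\|\le\beta\varepsilon\|Pe\|$. Decompose $Pe=w+g$ as in Lemma 3.1. By (3.1) and Cauchy–Schwarz,

$$\|Tw\|^2+\gamma^2\|g\|^2\le\beta^2\varepsilon^2(\|w\|+\|g\|)^2\le\frac{\beta^2\varepsilon^2}{1-\kappa^2\varepsilon^2}\|w\|^2+\gamma^2\|g\|^2.$$

Hence $\|Tw\|\le\gamma\sigma\|w\|$. If $w=0$, the first inequality and $\beta\varepsilon<\gamma$ force $g=0$, contradicting $Pe\neq0$. The linear map $e\mapsto w$ is therefore injective, and its range is an $m$-dimensional subspace of $\mathcal W$. This shows that $m\le kl$ and $s_m\le\gamma\sigma$. Together with Proposition 3.2(a), we obtain (4.2).

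*Step 2: the angle between $\mathcal F$ and $\mathcal K$.* Lemma 2.1(b) gives $\|(I-KK^*)F\|\le s_m/\gamma\le\sigma$. So the singular values of the square matrix $C$ lie in $[\sqrt{1-\sigma^2},1]$, and therefore also

$$\|(I-FF^*)K\|\le\sigma\le1/\sqrt3. \tag{4.4}$$

For $v\perp\mathcal F$ this means $\|K^*v\|\le\sigma\|v\|$, and Lemma 2.1(b) yields

$$\gamma\sqrt{1-\sigma^2}\,\|v\|\le\|Tv\|\le\beta\|v\|\qquad(v\perp\mathcal F). \tag{4.5}$$

*Step 3: near orthogonality.* Fix $e\in\mathcal K$, and write

$$f=FF^*e,\qquad v_1=Pe-f,\qquad v_2=(I-P)e,\qquad v=v_1+v_2=e-f.$$

Since $\mathcal F\subset\mathcal L$, the vectors $v_1\in\mathcal L$ and $v_2\in\mathcal L^\perp$ are both orthogonal to $\mathcal F$. Moreover, $Tv=-Tf$.

Now decompose $v_1=w+g$ as in Lemma 3.1. Then $F^*w=-F^*g$, and (3.2) gives

$$\langle Tv_1,Tf\rangle=\langle TFF^*w,Tf\rangle=-\langle TFF^*g,Tf\rangle.$$

By (3.1), $\|TFF^*g\|\le\gamma\sigma\|g\|\le\sigma\|Tv_1\|$. Consequently

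$$|\langle Tv_1,Tv\rangle|\le\sigma\,\|Tv_1\|\,\|Tv\|. \tag{4.6}$$

*Step 4: a Wielandt-type estimate* (cf. [16]). We show that

$$\|v_1\|\le h(\widehat\kappa)\,\|v_2\|,\qquad \|v\|\le d(\widehat\kappa)\,\|v_2\|. \tag{4.7}$$

This is clear if $v_1=0$. Otherwise let $a=v_1/\|v_1\|$, $b=v/\|v\|$, and $c=\langle a,b\rangle=\|v_1\|/\|v\|$. With $\Sigma=\|Ta\|^2+\|Tb\|^2$, inequality (4.6) implies

$$\|T(a+b)\|^2\le(1+\sigma)\Sigma,\qquad \|T(a-b)\|^2\ge(1-\sigma)\Sigma.$$

The vectors $a\pm b$ are orthogonal to $\mathcal F$ and have squared norms $2(1\pm c)$. So (4.5) gives

$$(1-\sigma)\,\gamma^2(1-\sigma^2)(1+c)\le(1+\sigma)\,\beta^2(1-c).$$

This is $1+c\le\widehat\kappa^2(1-c)$, or equivalently $c\le h(\widehat\kappa)/d(\widehat\kappa)$. It follows that $\|v_2\|^2=(1-c^2)\|v\|^2\ge\|v\|^2/d(\widehat\kappa)^2$. With $\|v_1\|=c\|v\|$, this proves (4.7).

*Step 5: the pair.* Put $V_1=PK-FC$. As $e\in\mathcal K$ was arbitrary, (4.1) and (4.7) give

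$$\|V_1\|\le h(\widehat\kappa)\,\varepsilon,\qquad \|K-FC\|\le d(\widehat\kappa)\,\varepsilon.$$

The first block of $K-FC$ is $X-\widehat XC$, which proves the second part of (4.3). Since $P$ commutes with $S$, we have $S(FC+V_1)=(FC+V_1)\Lambda$. Multiplying by $F^*$ and using $F^*V_1=0$, we get $MC-C\Lambda=-F^*SV_1$, which proves the first part. □

The bound (4.2) is the counterpart of (1.2) without the term $|\tau-\lambda|$. Together with Proposition 3.2(a), it also shows that $m$ need not be known: rule (3.3) selects $j=m$ whenever $\sigma\le\eta<1/\kappa$.

By (4.3), $(\widehat X,M)$ lies within $\mathcal O(\kappa\varepsilon)$ of the exact invariant pair $(XC^{-1},C\Lambda C^{-1})$ of $q$, with an absolute implied constant. The individual eigenvalues of $M$ are then as accurate as the conditioning of $\Lambda$ permits. Next we show that passing from a sequence to a single vector does not increase the error.

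**LEMMA 4.2.** *Let $f\in\ell^2$ be a unit sequence with $\sin\angle(f,e(\nu,x))\le\omega<1/\sqrt2$. Then a dominant unit eigenvector $u$ of $Q=\sum_if_if_i^*$ satisfies $\sin\angle(u,x)\le\omega$.*

*Proof.* The matrix $Q$ is positive semidefinite with trace 1. By Cauchy–Schwarz, $x^*Qx=\sum_i|x^*f_i|^2\ge1-\omega^2>\frac12$. So its largest eigenvalue $t$ exceeds $\frac12$, and the others are at most $1-t$. With $c=|u^*x|^2$,

$$\tfrac12<1-\omega^2\le tc+(1-t)(1-c)=\tfrac12+\tfrac12(2t-1)(2c-1).$$

Hence $c>\frac12$, and then the right-hand side is at most $c$. □

**COROLLARY 4.3.** *Under the assumptions of Theorem 4.1, take the order $j=m$.*

*(a) If $\lambda$ is the only distinct eigenvalue in $D$, with any Jordan structure, then $\theta=\tau+\rho\operatorname{trace}(M)/m$ satisfies*

$$|\theta-\lambda|\le\frac{\rho\,h(\widehat\kappa)}{\sqrt{1-\sigma^2}}\;\varepsilon.$$

*(b) If $m=1$, the lifted refined eigenpair $(\theta,u)$ satisfies in addition*

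$$\sin\angle(u,x)\le d(\widehat\kappa)\,\varepsilon,\qquad \|p(\theta)u\|\le\Big(\frac{\mu_D\,\rho\,h(\widehat\kappa)}{\sqrt{1-\sigma^2}}+\beta\,d(\widehat\kappa)\Big)\varepsilon,$$

*where $\mu_D=\max_{z\in\overline D}\|p'(z)\|$.*

*Proof.* In (a) we have $|\theta-\lambda|\le\rho\|M-C\Lambda C^{-1}\|$, so the bound follows from Theorem 4.1. For $m=1$, (4.3) and (4.4) give $\sin\angle(\mathcal F,\mathcal K)\le\min(\sigma,d(\widehat\kappa)\varepsilon)$, and Lemma 4.2 applies. Finally, $\theta\in\overline D$ because $|M|\le1$, so $\|p(\theta)\|\le\beta$ by the maximum principle. Therefore

$$\|p(\theta)u\|\le\|p(\theta)x\|+\beta\sin\angle(u,x)\le\mu_D|\theta-\lambda|+\beta\sin\angle(u,x).\qquad\square$$

For the example of Section 1, with $\tau=0$ and $\rho=1$, the eigenvalue error, the eigenvector error, and the residual are thus all $\mathcal O(\varepsilon)$. Part (a) gives a linear rate also for a defective eigenvalue. This requires $\mathcal U$ to approximate its complete Jordan chains.

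### 4.2. Optimality of the constants.

Fix $D$ and $l$. By an *extraction rule* we mean any map, possibly randomized, from the data $(U,A_0U,\dots,A_lU)$ to a number $\theta$ and a unit vector $u\in\mathcal U$. This includes the standard, harmonic, refined, and randomized extractions.

Consider all problems, of any dimensions, with

$$m=1,\qquad \kappa\le\kappa_0,\qquad \sin\angle(\mathcal U,x)\le\varepsilon.$$

Let $E_{\rm val}(\kappa_0,\varepsilon)$ be the infimum over all rules of the supremum over these problems of the root mean square of $|\theta-\lambda|$. Define $E_{\rm vec}(\kappa_0,\varepsilon)$ in the same way for $\sin\angle(u,x)$.

**THEOREM 4.4.** *For every $\kappa_0>1$,*

$$\lim_{\varepsilon\to0}\frac{E_{\rm val}(\kappa_0,\varepsilon)}{\varepsilon}=\rho\,\frac{\kappa_0-\kappa_0^{-1}}2,\qquad \lim_{\varepsilon\to0}\frac{E_{\rm vec}(\kappa_0,\varepsilon)}{\varepsilon}=\frac{\kappa_0+\kappa_0^{-1}}2.$$

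*Algorithm 1 with $j=1$ attains both limits, without knowledge of $\kappa_0$ or $\varepsilon$.*

*Proof.* The upper bounds follow from Corollary 4.3, whose estimates increase with $\kappa$ and $\varepsilon$.

For the lower bounds, fix $1<\kappa_1<\kappa_0$ and abbreviate $h=h(\kappa_1)$ and $d=d(\kappa_1)$. The squared singular values of

$$G_\pm=\begin{bmatrix}1&\mp h\\0&d\end{bmatrix}$$

have sum $2d^2$ and product $d^2$, so they are $d\kappa_1$ and $d/\kappa_1$. Thus $G_\pm$ has condition number $\kappa_1$. As its first column is a unit vector, 1 lies between its singular values.

For the eigenvalue, take $U=e_1$ and

$$q_\pm(\zeta)=\begin{bmatrix}\zeta&\mp h\\-d\varepsilon&d\end{bmatrix}.$$

This differs from $G_\pm\operatorname{diag}(\zeta,1)$ by a matrix of norm $d\varepsilon$, so $\kappa\le\kappa_0$ for small $\varepsilon$. The only finite eigenvalue is $\pm h\varepsilon$, with eigenvector $(1,\varepsilon)^T$. Both problems are therefore admissible for small $\varepsilon$, and they have the same data. For every $\zeta$, the average of $|\zeta-h\varepsilon|^2$ and $|\zeta+h\varepsilon|^2$ is at least $h^2\varepsilon^2$. Hence $E_{\rm val}\ge\rho h\varepsilon$.

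For the eigenvector, take $U=[e_1\ e_2]$ and

$$q_\pm(\zeta)=\begin{bmatrix}\zeta&0&0\\0&1&\mp h\\-d\varepsilon&0&d\end{bmatrix}.$$

This differs from $\operatorname{diag}(\zeta,G_\pm)$ by a matrix of norm $d\varepsilon$. The only finite eigenvalue is 0, with unit eigenvector $x_\pm=(1,\pm h\varepsilon,\varepsilon)^T/\sqrt{1+d^2\varepsilon^2}$. Again both problems are admissible for small $\varepsilon$ and have the same data. If $h\varepsilon\le1$, every unit vector $u=(u_1,u_2,0)^T$ satisfies

$$\frac{|u^*x_+|^2+|u^*x_-|^2}{2}=\frac{|u_1|^2+h^2\varepsilon^2|u_2|^2}{1+d^2\varepsilon^2}\le\frac1{1+d^2\varepsilon^2}.$$

Hence $E_{\rm vec}\ge d\varepsilon/\sqrt{1+d^2\varepsilon^2}$. Divide both lower bounds by $\varepsilon$, let $\varepsilon\to0$, and then let $\kappa_1\to\kappa_0$. □

## 5. Convergence for a single eigenpair.

The disc may contain eigenvalues about which the search space has no information. We now assume only that one eigenvector is well approximated.

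Let $\lambda\in D$ be an algebraically simple eigenvalue with unit eigenvector $x$. In this section, $\varepsilon=\sin\angle(\mathcal U,x)$ again. Put $\nu=(\lambda-\tau)/\rho$ and $e=e(\nu,x)$. Let $\delta$ be the largest number in $(0,1]$ such that

$$\|(I-ee^*)(S-\nu I)f\|\ge\delta\|f\|\qquad\text{for all } f\in\mathcal K\cap e^\perp.$$

It exists because $\nu$ is a simple eigenvalue of $S|_{\mathcal K}$. This separation is a property of $p$, $D$, and $\lambda$, and does not involve $\mathcal U$.

**THEOREM 5.1.** *Let $\lambda\in D$ be simple, let $0<\eta\le\delta^2/(40\kappa)$, and suppose that $\varepsilon\le\eta^m/(2\kappa)$. Then rule (3.3) gives an order $1\le j\le m$, and there is a lifted refined eigenpair $(\theta,u)$ of this order with*

$$\max\Big\{\frac{|\theta-\lambda|}{\rho},\ \sin\angle(u,x)\Big\}\le\frac{20\,\kappa}{\delta\,\eta^{m-1}}\;\varepsilon.$$

*Proof.* Put $\omega=2\kappa\eta^{1-m}\varepsilon$, so that $\omega\le\eta$. By Proposition 3.2(a), $s_j\le\eta\beta<\gamma$, and hence $j\le m$. We have $s_i>\eta s_{i+1}$ for $j<i\le kl$, and $s_{\min(m,kl)+1}\ge\gamma$. Therefore $s_{j+1}\ge\eta^{m-j}\gamma$.

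Write $Pe=f+w+g$ with $f\in\mathcal F$, $w\in\mathcal W\cap\mathcal F^\perp$, and $g\in\mathcal Z$, where $\mathcal F=\{0\}$ if $j=0$. Since $\|TPe\|=\|T(I-P)e\|\le\beta\varepsilon$, it follows from (3.1) and (3.2) that $\|w\|^2+\|g\|^2\le(\kappa\eta^{j-m}\varepsilon)^2$. Thus

$$\operatorname{dist}(e,\mathcal F)\le\big(\varepsilon^2+\|w+g\|^2\big)^{1/2}\le\sqrt3\,\kappa\eta^{j-m}\varepsilon=\tfrac{\sqrt3}2\,\eta^{j-1}\omega.$$

For $j=0$ the right-hand side would be less than 1, which is impossible. So $j\ge1$ and $\operatorname{dist}(e,\mathcal F)\le\omega$.

Let $\widetilde e$ be the normalized orthogonal projection of $e$ onto $\mathcal F$. Its orthogonal complement in $\mathcal F$ is $\mathcal F_0=\mathcal F\cap e^\perp$. We identify $M$ with the compression of $S$ to $\mathcal F$ and partition it accordingly:

$$M-\nu I=\begin{bmatrix}a&b^*\\c&L\end{bmatrix}.$$

Here $\|b\|\le\|M\|\le1$, and both $|a|$ and $\|c\|$ are at most $\|(S-\nu I)\widetilde e\|\le2\omega$. If $j=1$, the theorem now follows from Lemma 4.2, so assume $j>1$.

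To bound $L$ from below, let $v\in\mathcal F_0$ be a unit vector. Its projection $KK^*v$ is orthogonal to $e$, and by Lemma 2.1(b) it lies within $s_j/\gamma\le\kappa\eta$ of $v$. Hence

$$\|(I-ee^*)(S-\nu I)v\|\ge\delta(1-\kappa\eta)-2\kappa\eta\ge\delta-3\kappa\eta.$$

On the other hand,

$$(S-\nu I)v=(b^*v)\,\widetilde e+Lv+(I-FF^*)Sv.$$

We have $\|(I-ee^*)\widetilde e\|\le\omega\le\eta$, and the last term has norm at most $\eta$ by Proposition 3.2(b). Therefore $\|Lv\|\ge\delta-5\kappa\eta\ge\delta/2$.

We finish with the usual fixed point argument for perturbed eigenvectors (cf. [17]). Let $r=8\omega/\delta$. For $t\in\mathcal F_0$ with $\|t\|\le r$, we have $|a+b^*t|\le10\omega/\delta\le\delta/4$, and so

$$\big\|L^{-1}\big((a+b^*t)\,t-c\big)\big\|\le\frac2\delta\Big(\frac{\delta r}4+2\omega\Big)=r.$$

By Brouwer's theorem, some $t$ in this ball satisfies $c+Lt=(a+b^*t)\,t$. Then $\widetilde e+t$ is an eigenvector of $M$, and its eigenvalue $\nu+a+b^*t$ is within $10\omega/\delta$ of $\nu$. Moreover, $\sin\angle(\widetilde e+t,e)\le\omega+r\le10\omega/\delta\le\frac14$. Lemma 4.2 completes the proof. □

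If no suitable $\eta$ is known, one can compute the eigenpairs of all orders. They come from the leading principal submatrices of a single matrix of order $kl$, and the pair in the theorem is among them. As in [7], the result asserts that an accurate pair occurs in the output.

The constant in Theorem 5.1 grows exponentially with $m$. One standard Gauss–Newton step within $\mathcal U$ moves this dependence into the second order term. Given $(\theta,u)$, we solve the linear least squares problem

$$\min\{\|p(\theta)(u+t)+\xi\,p'(\theta)u\|:\ \xi\in\mathbb C,\ t\in\mathcal U,\ t\perp u\}, \tag{5.1}$$

and put $\theta_+=\theta+\xi$ and $u_+=(u+t)/\|u+t\|$. This needs no new products with the matrices $A_a$.

Let $y$ be a unit left eigenvector for $\lambda$. As in [7], let $\kappa_{\rm val}=1/|y^*p'(\lambda)x|$, and let $\kappa_{\rm vec}$ be the norm of the inverse of the compression of $p(\lambda)$ to a map from $x^\perp$ to $(p'(\lambda)x)^\perp$. Both are finite for a simple eigenvalue.

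**PROPOSITION 5.2.** *Let $(\theta,u)$ be the pair from Theorem 5.1 or Corollary 4.3(b). For sufficiently small $\varepsilon$, problem (5.1) has a unique solution, and*

$$\begin{aligned}
\|p(\theta_+)u_+\|&\le\|p(\lambda)\|\,\varepsilon+\mathcal O(\varepsilon^2),\\
|\theta_+-\lambda|&\le\kappa_{\rm val}\|p(\lambda)\|\,\varepsilon+\mathcal O(\varepsilon^2),\\
\sin\angle(u_+,x)&\le\sqrt{1+\kappa_{\rm vec}^2\|p(\lambda)\|^2}\;\varepsilon+\mathcal O(\varepsilon^2).
\end{aligned}$$

*The threshold for $\varepsilon$ and the implied constants depend on $p$, $\lambda$, $D$, and $\eta$, but not on $\mathcal U$ or $k$.*

*Proof.* Choose the phase of $x$ so that $u^*x>0$. Then $\theta-\lambda$ and $u-x$ are $\mathcal O(\varepsilon)$, and $u^*x=1-\mathcal O(\varepsilon^2)$. Define

$$\Psi(\xi,t)=p(\theta)t+\xi p'(\theta)u,\qquad \Psi_0(\xi,t)=p(\lambda)t+\xi p'(\lambda)x.$$

For $t\perp x$, multiplying by $y^*$ and projecting out $p'(\lambda)x$ give, respectively,

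$$|\xi|\le\kappa_{\rm val}\|\Psi_0(\xi,t)\|,\qquad \|t\|\le\kappa_{\rm vec}\|\Psi_0(\xi,t)\|.$$

For $t\perp u$, the vector $t'=(I-xx^*)t$ satisfies $\|t-t'\|=\mathcal O(\varepsilon)\|t\|$, and $\|\Psi(\xi,t)-\Psi_0(\xi,t')\|=\mathcal O(\varepsilon)(|\xi|+\|t\|)$. So for small $\varepsilon$ and all $t\perp u$,

$$|\xi|\le(\kappa_{\rm val}+\mathcal O(\varepsilon))\|\Psi(\xi,t)\|,\qquad \|t\|\le(\kappa_{\rm vec}+\mathcal O(\varepsilon))\|\Psi(\xi,t)\|. \tag{5.2}$$

In particular, (5.1) has a unique solution.

For arguments of size $\mathcal O(\varepsilon)$, the residual vector in (5.1) equals $p(\theta+\xi)(u+t)+\mathcal O(\varepsilon^2)$. The point $\xi_0=\lambda-\theta$, $t_0=UU^*x/(u^*x)-u$ is admissible and has this size. Since $p(\lambda)UU^*x=-p(\lambda)(I-UU^*)x$, its residual $r_0$ satisfies $\|r_0\|\le\|p(\lambda)\|\varepsilon+\mathcal O(\varepsilon^2)$.

For the minimizer $(\xi,t)$ and its residual $r$, least squares orthogonality gives

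$$\|r\|^2+\|\Psi(\xi-\xi_0,t-t_0)\|^2=\|r_0\|^2.$$

By (5.2), this yields the bound on $\theta_+-\lambda=\xi-\xi_0$, as well as $\|t-t_0\|\le\kappa_{\rm vec}\|p(\lambda)\|\varepsilon+\mathcal O(\varepsilon^2)$. In particular $(\xi,t)=\mathcal O(\varepsilon)$, so the residual bound follows from $\|r\|\le\|r_0\|$ and $\|u+t\|\ge1$. Finally,

$$u+t-x=(t-t_0)-(I-UU^*)x+\mathcal O(\varepsilon^2).$$

The first two terms on the right are orthogonal, and $\sin\angle(u_+,x)\le\|u+t-x\|$. This gives the last bound. □

To first order, the residual bound is what (1.2) would give if the exact eigenvalue were used as the target. The other two bounds may be compared with the leading constants in [7, Th. 2], which hold with probability at least $1-4\alpha$:

$$\frac{C_0}{\sqrt\alpha}\,\kappa_{\rm val}\quad\text{and}\quad 1+\frac{C_0\sqrt{k-1}}{\sqrt\alpha}\,\kappa_{\rm vec},\qquad C_0=\big(\sqrt k+1+\sqrt{\ln(1/\alpha)}\big)\|p(\lambda)\|.$$

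The constants of Proposition 5.2 are smaller for all $k\ge2$ and $0<\alpha<\frac14$.

## 6. Conclusions.

We have shown that a refined extraction can converge with a fixed target, if it is applied to sequences and the target is supplied with an eigenvalue-free circle. The method combines a harmonic problem with a reflected target and a small Hermitian eigenproblem. With the order chosen by (3.3), it reproduces exact eigenpairs in the disc and has a computable residual bound.

If the search space approximates all Jordan chains in the disc with $\kappa\varepsilon\le\frac12$, the error in the invariant pair is linear in $\varepsilon$, with constants that depend only on $\kappa$. For one simple eigenvalue in the disc, the leading constants are minimax optimal. If only one eigenvector of a simple eigenvalue is approximated, the rate is still linear, although our sufficient condition on $\varepsilon$ then becomes exponentially stricter with the number of enclosed eigenvalues.

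The number $\kappa$ is large when the circle passes near an eigenvalue, so the choice of radius matters. We have not studied this choice, rounding errors, or nonpolynomial problems, and we report no numerical experiments.
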